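\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\BB}{\mathbb B}
\newcommand{\hG}{\widehat G}
\newcommand{\hF}{\widehat F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Spherical spin glass model with weak multi-spin interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We perturb the 2-spin spherical Sherrington--Kirkpatrick model by $N^{-1/6}$ times an independent Gaussian mixed $p$-spin Hamiltonian of finite degree. The case $p=1$ is the mesoscopic external field studied by Baik, Collins-Woodfin, Le Doussal and Wu. For every such mixture and every fixed temperature $0\le T<1$, we find the limit law of the free energy. It is the maximum of a renormalized, infinite-dimensional spin glass built on the GOE Airy point process. The maximizer is the limit of the spin in the eigenbasis, and for $T>0$ the same landscape governs large deviations of the Gibbs measure at speed $N^{1/3}$. For every nonzero mixture, $N^{-1/6}$ is the exact threshold for condensation on the top eigenvector. If the mixture has a term of degree at least three, the limit is glassy: with positive probability it has more than any prescribed number of local maxima, and with positive probability its maximizer jumps as the external field varies.
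\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The model, definitions, and notation}

The fluctuations of the 2-spin spherical Sherrington--Kirkpatrick (SSK) model are well understood because its Hamiltonian is a quadratic form. For the same reason the model lacks most features of a glass: at low temperature the spin simply condenses on the top eigenvector. Baik, Collins-Woodfin, Le Doussal and Wu \cite{BCLW} described how a random field of strength $N^{-1/6}$ deforms this picture. They also pointed out that the deformed model still has none of the static avalanches, or shocks, seen in other mean-field spin glasses.

A field is a perturbation of degree one. We show that $N^{-1/6}$ is the critical strength for Gaussian perturbations of every degree, and we construct the scaling limit at that strength. Shocks appear as soon as the degree reaches three.

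Fix an integer $\bar p$ and amplitudes $H_1,\dots,H_{\bar p}\ge0$. For $\sigma\in\R^N$ with $|\sigma|^2=N$, let
\begin{equation}\label{eq:ham}
\mathcal H(\sigma)=-\frac12\sigma\cdot M\sigma-N^{-1/6}\sum_{p=1}^{\bar p}\frac{H_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}J^{(p)}_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\qquad \xi(s)=\sum_{p=1}^{\bar p}H_p^2s^p .
\end{equation}
The term $p=1$ is a Gaussian field of strength $H_1N^{-1/6}$. We do not assume that $\xi$ is even or convex. With $\beta=1/T$ and $\omega_N$ the uniform probability measure on the sphere, the free energy is
\[
\mathcal F_N=\frac1{N\beta}\log\int e^{-\beta\mathcal H}\,d\omega_N ,
\]
and $\langle\cdot\rangle$ is the Gibbs average. At $T=0$ we set $\mathcal F_N=\max(-\mathcal H)/N$ and average over ground states. Throughout,
\[
0\le T<1,\qquad q=1-T,\qquad L=N^{1/3}.
\]

\subsection{Assumptions on disorder samples}

The matrix $M$ is a GOE matrix whose entries have variance $(1+\delta_{ij})/N$. The couplings $J^{(p)}_{i_1\dots i_p}$ are independent standard Gaussians, independent of $M$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $M$, with unit eigenvectors $\mathbf u_i$, and put
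\[
a_i=N^{2/3}(\lambda_i-2),\qquad x_i=\mathbf u_i\cdot\sigma/\sqrt N .
\]
Written in the eigenbasis, the couplings are again independent standard Gaussians, independent of $M$. From now on $J$ denotes the couplings in this basis, extended to infinite arrays. Then $|x|=1$ and
\begin{equation}\label{eq:scaled}
-\mathcal H=N+L\Big(\frac12\sum_ia_ix_i^2+X(x)\Big),\qquad
X(x)=\sum_pH_p\sum_{i_1,\dots,i_p}J^{(p)}_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.
\end{equation}
The field $X$ has covariance $\xi(x\cdot x')$ and does not depend on $N$. We view $\R^n$ as the span of the first $n$ coordinates of $\ell^2$. Finally, $\alpha_1>\alpha_2>\cdots$ is the GOE Airy point process, independent of $J$, and $\Rightarrow$ denotes convergence in distribution over the disorder.

\subsection{Summary of prior research}

The unperturbed model was introduced in \cite{KTJ}. Baik and Lee \cite{BL} proved that for $0<T<1$,
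\begin{equation}\label{eq:BL}
N^{2/3}\big(\mathcal F_N-F_0(T)\big)-\frac q2a_1\to0\ \text{ in probability},\qquad F_0(T)=1-\frac{3T}4+\frac{T\log T}2 ;
\end{equation}
see also \cite[Theorem 5.2]{BCLW}. The critical field strength $N^{-1/6}$ was predicted by Fyodorov and Le Doussal \cite{FLD}. The corresponding limit law was computed in \cite{BCLW}. It was proved by Kivimae \cite{Kiv} at $T=0$ and by Landon and Sosoe \cite{LS} at $T>0$. Collins-Woodfin and Le \cite{CL} recently treated the joint critical scaling of field and temperature. All these works use a contour integral or a Lagrange dual that exists only for Hamiltonians of degree two.

Mixtures of a 2-spin and a $p$-spin term of fixed strength are standard examples of replica symmetry breaking \cite{CrL}. Among nonquadratic spherical models, limit laws for the ground state are known for even mixtures in a fixed field \cite{CS} and for pure $p$-spin models \cite{SZ}. We know of no earlier description of the passage from the SSK model to a mixture of higher degree. For the physics of shocks in mean-field spin glasses, see \cite{LMW}.

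\subsection{Method of analysis}

Mode $i$ has stiffness $b_i=-a_i\asymp i^{2/3}$ and feels a Gaussian force of variance $\xi'(q)$. Its displacement has order $1/b_i$, which is square summable. Its energy gain $\xi'(q)/(2b_i)$ is not summable and must be subtracted. For linear $\xi$ this is the whole story. For nonlinear $\xi$, the modes beyond $n$ carry squared norm of order $n^{-1/3}$ and act back on the first $n$ modes, whose total susceptibility has order $n^{1/3}$. Every scale therefore produces corrections of order one, and we must show that they cancel.

We do so with two bounds. The lower bound starts from the exact maximizer over $n$ modes and adds orthogonal increments, one of which readjusts those $n$ modes. The upper bound collapses all high modes into one extra coordinate, which is then absorbed by shifting the spectrum one place.

Several tools are borrowed. Successive Gaussian conditioning is as in Bolthausen \cite{Bol}, and orthogonal increments are as in the algorithms of Subag \cite{Sub21} and Montanari \cite{Mon}. At positive temperature we use a band around a trial point as in \cite{Sub17}, together with Guerra's interpolation and Lata{\l}a's argument \cite[Chapter 1]{Tal}.

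\subsection{Organization of the paper}

Section \ref{sec:results} states the results, and Section \ref{sec:rmt} gives the input from random matrices. The two bounds are proved in Sections \ref{sec:lower} and \ref{sec:upper} and combined in Section \ref{sec:fe}. Section \ref{sec:geom} treats the Gibbs measure, and Section \ref{sec:shocks} treats local maxima and shocks.

\section{Highlights of the results}\label{sec:results}

\subsection{Results for the free energy}

Let $\BB$ be the closed unit ball of $\ell^2$ with the topology of coordinatewise convergence. It is compact and metrizable. Put $c_n=\frac2\pi(3\pi n/2)^{1/3}$.

\begin{theorem}\label{thm:fe}
Fix $0\le T<1$ and the amplitudes. For every continuous $\psi:\BB\to\R$, the limit
\begin{equation}\label{eq:W}
W(\psi)=\lim_{n\to\infty}\Big[\max_{y\in\R^n,\ |y|^2=q}\Big(\frac12\sum_{i=1}^n\alpha_iy_i^2+X(y)+\psi(y)\Big)-\frac{\xi'(q)}2c_n\Big]
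\end{equation}
exists in probability and is finite. Moreover,
\begin{equation}\label{eq:main}
N^{2/3}\Big(\mathcal F_N-F_0(T)-\frac{\xi(1)-\xi(q)}{2T\,N^{1/3}}\Big)\Rightarrow W(0).
\end{equation}
At $T=0$, read $(\xi(1)-\xi(q))/T$ as $\xi'(1)$.
\end{theorem}

\subsection{Geometry of the Gibbs measure}

\begin{theorem}\label{thm:geom}
Fix $0\le T<1$ and the amplitudes. There is a random upper semicontinuous function $U:\BB\to[-\infty,\infty)$ such that $W(\psi)=\max(U+\psi)$ almost surely for each continuous $\psi$. It has the following properties.
\begin{enumerate}
\item[(i)] If $T>0$, then for each continuous $\psi$,
\[
\frac1{\beta N^{1/3}}\log\big\langle e^{\beta N^{1/3}\psi(x)}\big\rangle\Rightarrow\max(U+\psi)-\max U .
\]
\item[(ii)] Almost surely, $U$ has a single maximizer $y^*$ if $\xi$ is not even, and a single pair $\pm y^*$ if $\xi$ is even. In both cases $|y^*|^2=q$. The Gibbs law of $x$ converges in distribution to $\delta_{y^*}$, respectively to $\frac12(\delta_{y^*}+\delta_{-y^*})$.
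\item[(iii)] Sample $\sigma,\sigma'$ independently from the Gibbs measures for two choices of temperature and amplitudes, with the same disorder. If $y^*,y'^*$ are the corresponding maximizers, then $\langle|\sigma\cdot\sigma'|/N\rangle\Rightarrow|y^*\cdot y'^*|$.
\end{enumerate}
These limits and \eqref{eq:main} hold jointly for finitely many temperatures, amplitudes and functions $\psi$.
\end{theorem}

The next theorem shows that the scale $N^{-1/6}$ is critical for every mixture.

\begin{theorem}\label{thm:threshold}
Fix $0\le T<1$ and $\xi\ne0$, and multiply all amplitudes by $\kappa_N>0$.
\begin{enumerate}
\item[(i)] If $\kappa_N\to0$, then $\langle x_1^2\rangle\to q$ in probability, and the left side of \eqref{eq:main}, with $\kappa_N^2\xi$ in place of $\xi$, converges in distribution to $q\alpha_1/2$.
\item[(ii)] If $\kappa_N\to\infty$, then $\E\langle x_i^2\rangle\to0$ for every fixed $i$.
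\end{enumerate}
\end{theorem}

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Strength of perturbation & Limit of $(\mathbf u_1\cdot\sigma)^2/N$ & Fluctuations of $\mathcal F_N$\\ \hline
$\ll N^{-1/6}$ & $1-T$ & $N^{-2/3}$, Tracy--Widom\\
$N^{-1/6}$ & $(y_1^*)^2$ & $N^{-2/3}\max U$\\
$\gg N^{-1/6}$ & $0$ & not treated here
\end{tabular}
\end{center}

\subsection{Metastable states and shocks}

With a field alone, the energy $-\mathcal H$ has at most two local maxima \cite[Theorem 2.1]{Kiv}, and $y^*$ is continuous in $T$ and in $H_1>0$; see Subsection \ref{sec:match}. A term of higher degree changes both features.

\begin{theorem}\label{thm:shock}
Assume that $H_p>0$ for some $p\ge3$.
\begin{enumerate}
\item[(i)] For every $0\le T<1$ and every $k$, with positive probability $U$ has at least $k$ local maxima of finite height.
\item[(ii)] Let $\theta$ be the field $H_1$, with all other parameters fixed. Alternatively, if a second amplitude is positive, let $\theta$ be the temperature. Let $\theta'<\theta''$ be two allowed values. For every $\varepsilon>0$ there is $c>0$ such that, for every partition $\theta'=\theta_0<\dots<\theta_k=\theta''$,
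\[
\liminf_{N\to\infty}\PP\Big(\min_{0\le j<k}\big\langle|\sigma^{j}\cdot\sigma^{j+1}|/N\big\rangle<\varepsilon\Big)\ge c .
\]
Here the $\sigma^j$ are independent Gibbs samples at the parameters $\theta_j$, with the same disorder.
\end{enumerate}
\end{theorem}

The constant $c$ does not depend on the partition. So however fine the fixed mesh, with probability bounded below the spin moves to a nearly orthogonal state within a single step.

\section{Results from random matrices}\label{sec:rmt}

Call a finite or infinite sequence $b$ \emph{$K$-regular} if
\[
|b_i|\le Ki^{2/3}\ \text{ for all } i,\qquad b_i\ge i^{2/3}/K\ \text{ for } i>K .
\]
Put $b_i^+=\max(b_i,1)$ and $\chi_n(b)=\sum_{i\le n}1/b_i^+$.

\begin{lemma}\label{lem:rmt}
Almost surely, $-\alpha$ is $K$-regular for some $K$, the ratio $\alpha_{i+1}/\alpha_i$ tends to $1$, and $\chi_n(-\alpha)-c_n$ has a finite limit $\Xi$. The least integer $K_N$ for which $-a$ is $K_N$-regular is tight, and
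\[
\big((a_i)_i,\ \chi_N(-a)-L\big)\Rightarrow\big((\alpha_i)_i,\ \Xi\big).
\]
\end{lemma}

\begin{proof}
The finite-dimensional convergence $(a_i)\Rightarrow(\alpha_i)$ is classical \cite{Sos}. Let $\cN_N(s)=\#\{i:-a_i\le s\}$, and let $\bar n_N(s)$ be $N$ times the semicircle mass of $[2-sN^{-2/3},2]$. Then $\bar n_N(s)\le\bar n(s):=\frac2{3\pi}s^{3/2}$ and $\bar n_N\to\bar n$. We claim that
\begin{equation}\label{eq:count}
\E\big(\cN_N(s)-\bar n_N(s)\big)^2\le Cs^{3/2},\qquad s\ge1 .
\end{equation}
For the GUE, the number of eigenvalues in a half-line has variance at most its mean, because the process is determinantal. Its mean is within $O(1)$ of the semicircle value \cite{GT}. By \cite{FR}, every second point of the union of independent GOE spectra of sizes $N$ and $N+1$, with equal entry variances, forms a GUE spectrum. The means of the two GOE counts differ by at most one, by interlacing. These facts give \eqref{eq:count}. By Fatou's lemma the same bound holds for $\cN-\bar n$, where $\cN$ counts the points $-\alpha_i$.

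Chebyshev's inequality at $s=2^k$, with the tightness of $a_1$ and $\|M\|$, shows that $K_N$ is tight. Along geometric sequences of ratio close to one it gives $\cN(s)/\bar n(s)\to1$ almost surely, so $-\alpha_i\sim(3\pi i/2)^{2/3}$. Finally,
\[
\chi_N(-a)=\int_1^\infty\frac{\cN_N}{s^2}ds,\quad L=\int_0^\infty\frac{\bar n_N}{s^2}ds,\quad
\chi_n(-\alpha)=\int_1^\infty\frac{\cN\wedge n}{s^2}ds,\quad c_n=\int_0^\infty\frac{\bar n\wedge n}{s^2}ds .
\]
By \eqref{eq:count}, the tails of the differences are uniformly small in $L^1$, and $|\cN-\bar n|/s^2$ is almost surely integrable on $[1,\infty)$. Both limits follow, with $\Xi=\int_1^\infty(\cN-\bar n)s^{-2}ds-\int_0^1\bar n\,s^{-2}ds$.
\end{proof}

\section{Lower bound}\label{sec:lower}

\subsection{Setup}

Until Subsection \ref{sec:proof} the spectrum is deterministic. Let $b\in\R^d$ be $K$-regular, let $B=\operatorname{diag}(b)$, and let $\psi$ be a polynomial in $x_1,\dots,x_\ell$. Define
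\[
\cE(x)=-\tfrac12x\cdot Bx+X(x)+\psi(x),\qquad G(b;q)=\max_{|x|^2=q}\cE(x),\qquad
\hG_n(q)=G(b_1,\dots,b_n;q)-\tfrac12\xi'(q)\chi_n .
\]
In these zero-temperature problems $q$ ranges over a compact subinterval of $(0,2)$. For $T>0$ we take $d=N$ and $q=1-T$, assume in addition that $|\chi_N-L|\le K$, and define
\[
\hF_N=\frac1{\beta L}\log\Big(\frac1{Z_N^0}\int_{|x|=1}e^{\beta L\cE(x)}dx\Big)-\frac12\xi'(q)\chi_N-\frac12\beta L\Theta ,
\]
where
\[
Z_N^0=\prod_{i\le N}\Big(\frac{2\pi}{\beta Lb_i^+}\Big)^{1/2},\qquad \Theta=\xi(1)-\xi(q)-T\xi'(q).
\]

Constants $C,c,n_0$ may depend on $K$, $T$, $\bar p$, $\psi$, the range of $q$, and a bound on the amplitudes. We always take $n\ge\max(n_0,\ell)$, with $n_0$ so large that $b_i\ge2n^{1/3}$ for $i>n$. The symbols $o(1)$ and $O(\cdot)$ refer to $N\to\infty$ with $n$ fixed. The spectrum and the amplitudes may vary with $N$ within these bounds.

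We write $x=(u,v)$, where $u$ consists of the first $n$ coordinates. Let $\cJ_n$ be the $\sigma$-field generated by the couplings with all indices at most $n$. Let $\|J\|_n$ be the sum of the norms of the tensors $J^{(p)}$ as multilinear forms on $\R^n$. A net argument gives $\E\|J\|_n^2\le Cn$ and $\PP(\|J\|_n>C\sqrt n)\le e^{-n}$. In particular, we may replace an integral over the unit sphere by a Lebesgue integral over the shell $||x|^2-1|\le2N^{-3}$. This changes its logarithm by $O(\log N)$ in $L^1$.

\subsection{A trial configuration}

\begin{lemma}\label{lem:step}
Let $A$ be positive definite, with eigenvalues $\mu_1\le\mu_2\le\cdots$. Let $g$ be centered Gaussian with covariance $\delta I$, $\delta>0$, and let $\rho\ge\delta\Tr A^{-2}$. There is an odd function $v=v(g)$ with $|v|^2=\rho$ and
\[
\E\big[g\cdot v-\tfrac12v\cdot Av\big]\ge\tfrac12\delta\Tr A^{-1}-3\delta(\Tr A^{-2})^{1/2}-\tfrac12\mu_1(\rho-\delta\Tr A^{-2}).
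\]
\end{lemma}

\begin{proof}
Take $v=(A+\lambda)^{-1}g$, where $\lambda>-\mu_1$ is determined by $|v|^2=\rho$. In the eigenbasis of $A$,
\[
g\cdot v-\tfrac12v\cdot Av=\tfrac12g\cdot A^{-1}g-\tfrac12\lambda\big(S(\lambda)-\rho\big),\qquad S(\lambda)=\sum_i\frac{g_i^2}{\mu_i(\mu_i+\lambda)} .
\]
If $\lambda\le0$, then $\lambda(S(\lambda)-\rho)\le\mu_1(\rho-S(0))_+$. The mean of this bound is at most $\mu_1(\rho-\delta\Tr A^{-2})+\sqrt2\,\delta(\Tr A^{-2})^{1/2}$. If $\lambda>0$, summation by parts gives
\[
\lambda\big(S(\lambda)-\rho\big)\le\sum_i\frac{g_i^2-\delta}{\mu_i}\,\frac\lambda{\mu_i+\lambda}\le\max_k\Big|\sum_{i\le k}\frac{g_i^2-\delta}{\mu_i}\Big| .
\]
By Doob's inequality, the mean of the right side is at most $2\sqrt2\,\delta(\Tr A^{-2})^{1/2}$.
\end{proof}

\begin{proposition}\label{prop:trial}
Let $d\ge2n$. There are a deterministic $q_0\in[q-Cn^{-1/3},q]$ and a random point $\bar x=(\bar u,\bar v)$, with $|\bar x|^2=q$ and $|\bar v|^2\le Cn^{-1/3}$, such that
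\begin{equation}\label{eq:trial}
\E[\cE(\bar x)\mid\cJ_n]-\tfrac12\xi'(q)\chi_d\ge\hG_n(q_0)-\mathcal R_n-C\Lip(\psi)\,n^{-1/6}.
\end{equation}
Here $\mathcal R_n\ge0$ is $\cJ_n$-measurable with $\E\mathcal R_n\le Cn^{-1/24}$, and $\Lip(\psi)$ is taken on the ball of radius $2$. None of $\mathcal R_n$, $C$, $n_0$ depends on $\psi$, or on the choice of $q$ and the amplitudes within their ranges.
\end{proposition}

\begin{proof}
\emph{Radii.} Put $m=\lfloor n^{7/8}\rfloor$ and
\[
\tau=\sum_{n<i\le d}b_i^{-2}\le Cn^{-1/3},\qquad \tau'=\sum_{m<i\le n}b_i^{-2}\le Cm^{-1/3}.
\]
Given $q_0$, define $q_{k+1}=q_k+\tau\delta_k$ for $k\ne1$ and $q_2=q_1+\tau'\delta_1$, where
\[
\delta_0=\xi'(q_0),\qquad \delta_k=\xi'(q_k)-\xi'(q_0)\ \ (k=1,2),\qquad \delta_k=\xi'(q_k)-\xi'(q_{k-1})\ \ (k\ge3).
\]
For large $n$, induction gives $\delta_1\le Cn^{-1/3}$ and, for $k\ge2$,
\begin{equation}\label{eq:radii}
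\delta_k\le(Cn^{-1/3})^{k-1},\qquad q_k-q_0\le Cn^{-1/3},\qquad q_k-q_1\le C(nm)^{-1/3}.
\end{equation}
Let $k_*=3+\lceil\log d\rceil$. By continuity we can choose $q_0$ so that $q_{k_*}=q$.

\emph{Increments.} Let $x^0$ be a $\cJ_n$-measurable maximizer of $\cE$ on $\{u\in\R^n:|u|^2=q_0\}$. We shall set $x^{k+1}=x^k+v^k$, with $v^k\in E_k$ and $|v^k|^2=q_{k+1}-q_k$, and take $\bar x=x^{k_*}$. For $k\ne1$, the space $E_k$ is the orthogonal complement of $\R^n$ and $v^0,\dots,v^{k-1}$. The space $E_1$ is the orthogonal complement of $x^0$ inside $\R^n$. Thus $x^j\cdot x^k=q_{\min(j,k)}$. Let $g^k$ be the projection onto $E_k$ of
\[
\nabla X(x^0)\ \ (k=0),\qquad \nabla X(x^k)-\nabla X(x^0)\ \ (k=1,2),\qquad \nabla X(x^k)-\nabla X(x^{k-1})\ \ (k\ge3).
\]
We reveal $\cJ_n,g^0,g^1,\dots$ in turn, and choose $v^k$ after seeing $g^k$. If $\delta_k=0$, then $v^k=0$.

Each observation is a linear function of $J$ selected using the earlier observations. Hence a linear function that is uncorrelated with all observations so far, when their parameters are held fixed, keeps its Gaussian law conditionally. The covariances are
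\begin{gather*}
\Cov(X(y),\partial_wX(x))=\xi'(x\cdot y)\,w\cdot y,\\
\Cov(\partial_wX(x),\partial_{w'}X(x'))=\xi'(x\cdot x')\,w\cdot w'+\xi''(x\cdot x')(w\cdot x')(w'\cdot x).
\end{gather*}
The vector $g^k$ involves no coupling from $\cJ_n$, and $E_k$ is orthogonal to $x^0,\dots,x^k$. The formulas therefore show that, given the past, $g^k$ is centered Gaussian on $E_k$ with covariance $\delta_kI$. For $w\in E_k$ put
\begin{align*}
Y_k(w)&=X(x^k+w)-X(x^k)-\partial_wX(x^k)\qquad(k\ne1),\\
Y_1(w)&=X(x^1+w)-X(x^1)-X(x^0+w)+X(x^0)-g^1\cdot w .
\end{align*}
These also involve no coupling from $\cJ_n$, and by the same formulas $Y_k(w)$ is uncorrelated with $g^0,\dots,g^k$. So $Y_k(v^k)$ has conditional mean zero.

\emph{Steps $k\ne1$.} Let $A_k$ be the compression of $B$ to $E_k$. Choose $v^k$ by Lemma \ref{lem:step} with $\rho=\tau\delta_k$. The projection of $\nabla X(x^k)-Bx^k$ onto $E_k$ is $g^k$ plus a vector known before $g^k$ is revealed. As $v^k$ is odd in $g^k$, that vector contributes nothing on average. The mean gain in $\cE$ is therefore the mean of $g^k\cdot v^k-\frac12v^k\cdot A_kv^k$. By interlacing,
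\[
\Tr A_k^{-1}\ge\chi_d-\chi_n-Ckn^{-2/3},\qquad 0\le\tau-\Tr A_k^{-2}\le Ckn^{-4/3},\qquad \mu_1(A_k)\le C(n+k)^{2/3}.
\]
So the mean gain is at least $\frac12\delta_k(\chi_d-\chi_n)-C\delta_k(1+k)^2n^{-1/6}$. The $\delta_k$ with $k<k_*$ and $k\ne1$ sum to $\xi'(q)-\delta_{k_*}$, and $\delta_{k_*}\chi_d\le Cn^{-2/3}$. These steps together gain at least
\begin{equation}\label{eq:high}
\tfrac12\xi'(q)(\chi_d-\chi_n)-Cn^{-1/6}.
\end{equation}

\emph{Step $k=1$.} Add to $g^1$ an independent component along $x^0$ to get $\tilde g$ with covariance $\delta_1I$ on $\R^n$. Let $z_i=\tilde g_i/b_i$ for $m<i\le n$, and $z_i=0$ otherwise. Then $\E|z|^2=q_2-q_1$. Let $v^1$ be the projection of $z$ onto $E_1$, rescaled to this squared length. Both the component of $z$ along $x^0$ and the norm $|z|$ have conditional variance at most $C\delta_1m^{-4/3}$. Hence
\[
\E[\,|v^1-z|^2\mid\cJ_n]\le Cn^{-3/2}.
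\]
The mean gain in this step is the mean of $\cE(x^0+v^1)-\cE(x^0)+\tilde g\cdot v^1$. The term $\psi$ changes by at most $C\Lip(\psi)n^{-1/6}$. In the other terms we replace $v^1$ by $z$, at a cost of at most $C(n^{2/3}+\|J\|_n)n^{-3/4}$. Averaging over $z$ then leaves
\[
\tfrac12\delta_1(\chi_n-\chi_m)+\E_zX(x^0+z)-X(x^0).
\]
The covariance of $z$ is $\delta_1D$, where $D=\operatorname{diag}(b_i^{-2}\mathbf 1_{m<i\le n})$. By Wick's formula, the last difference is a sum of boundedly many terms with bounded coefficients. In each, some $J^{(p)}$ is contracted with $j\ge1$ copies of $D$, and with $x^0$ in the remaining slots. The tensor left after the contractions with $D$ has independent Gaussian entries of standard deviation $\|D\|_F^j\le Cm^{-5/6}$. The sum of the norms of these tensors thus has mean at most $C\sqrt n\,m^{-5/6}\le Cn^{-1/5}$. It bounds the difference, up to a constant, whatever $x^0$ is.

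Finally, by \eqref{eq:radii},
\[
\big(\xi'(q)-\xi'(q_0)\big)\chi_n-\delta_1(\chi_n-\chi_m)\le Cm^{-1/3}+C(m/n)^{1/3}\le Cn^{-1/24}.
\]
So this step gains $\frac12(\xi'(q)-\xi'(q_0))\chi_n$, up to errors of the form allowed in \eqref{eq:trial}. Add this and \eqref{eq:high} to $\cE(x^0)=\hG_n(q_0)+\frac12\xi'(q_0)\chi_n$.
\end{proof}

\subsection{Positive temperature}

\begin{proposition}\label{prop:thermal}
For $T>0$, the conditional mean $\E[\hF_N\mid\cJ_n]$ is at least the right side of \eqref{eq:trial}, up to an error that is $o(1)$ in $L^1$.
\end{proposition}

\begin{proof}
Run the preceding construction with $d=N$, and condition on everything up to and including $g^{k_*}$. Write $E,A,Y$ for $E_{k_*},A_{k_*},Y_{k_*}$. The space $E$ has codimension $O(\log N)$. For $w\in E$,
\[
\cE(\bar x+w)=\cE(\bar x)+f\cdot w-\tfrac12w\cdot Aw+Y(w),
\]
where $f$ is known. The process $Y$ is centered Gaussian with covariance $\zeta(w\cdot w')$, where $\zeta(s)=\xi(q+s)-\xi(q)-\xi'(q)s$. Note that $\zeta(T)=\Theta$ and $|\zeta(s)|\le Cs^2$ for $|s|\le1$.

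Let $\mu$ be the centered Gaussian measure on $E$ with covariance $\Gamma=(\beta LA)^{-1}$. If $\chi_n\ge K+1$, then
\[
T-O(L^{-1}\log N)\le\Tr\Gamma\le T-T/L,\qquad \Tr\Gamma^2\le Cn^{-1/3}L^{-2}.
\]
Set aside the eigendirection of $\Gamma$ with the largest variance, which is at least $1/O(L\log N)$. By Chebyshev's inequality, the squared norm of the other coordinates lies in $[T-O(L^{-1}\log N),T]$ with probability at least $1/2$. Letting the remaining coordinate make up the difference, we find that the shell $\mathcal S=\{w\in E:||w|^2-T|\le N^{-3}\}$ satisfies
\[
\mu(\mathcal S)\ge e^{-O(\log^2N)} .
\]
Let $\nu$ be $\mu$ conditioned on $\mathcal S$ and projected radially to $|w|^2=T$.

Restrict the partition function to the points $\bar x+w+z$ with $w\in\mathcal S$, $z\perp E$ and $|z|\le N^{-4}$. By interlacing, $\det(2\pi\Gamma)^{1/2}\ge Z_N^0$ for large $N$. Up to $O(\log^2N)$ in $L^1$, we obtain
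\begin{equation}\label{eq:band}
\log\Big(\frac1{Z_N^0}\int_{|x|=1}e^{\beta L\cE}dx\Big)\ge\beta L\cE(\bar x)+\log\int e^{\beta L(f\cdot w+Y(w))}d\nu(w).
\end{equation}
Both $\nu$ and the law of $Y$ are invariant under $w\mapsto-w$. The mean of the last term is therefore an even convex function of $f$, and we may set $f=0$.

Let $\langle\cdot\rangle_t$ be the measure $\nu$ tilted by $e^{\sqrt t\beta LY}$, and let $R_{ij}=w^i\cdot w^j$ for replicas $w^i$. Gaussian integration by parts gives
\begin{equation}\label{eq:annealed}
\E\log\int e^{\beta LY}d\nu=\tfrac12\beta^2L^2\Big(\Theta-\int_0^1\E\langle\zeta(R_{12})\rangle_t\,dt\Big).
\end{equation}
It remains to prove that $\E\langle L^2R_{12}^2\rangle_t=O(\log^2N)$.

If $|R_{12}|\ge s$, one of the vectors $(w^1\pm w^2)/\sqrt2$ has squared norm at most $T-s$. Under $\mu^{\otimes2}$ these vectors have law $\mu$, and $\mu(|w|^2\le\Tr\Gamma-s)\le e^{-s^2/(4\Tr\Gamma^2)}$. Hence
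\[
\nu^{\otimes2}\big(L|R_{12}|\ge O(\log N)+s\big)\le\exp\big(O(\log^2N)-cn^{1/3}s^2\big).
\]
For any constant $C_0$ and $n$ large, it follows that $\log\langle e^{2C_0L^2R_{12}^2}\rangle_0=O(\log^2N)$.

We extend this to $t>0$ by Lata{\l}a's argument. For a positive increasing function $h$ of $R_{12}^2$,
\[
\frac d{dt}\E\langle h\rangle_t=\beta^2L^2\,\E\big\langle h\,\big(\zeta(R_{12})-2\zeta(R_{13})-2\zeta(R_{23})+3\zeta(R_{34})\big)\big\rangle_t\le C_0L^2\,\E\langle hR_{12}^2\rangle_t ,
\]
with $C_0\ge1$ independent of $n$. The inequality holds by rearrangement, since all the $R_{ij}^2$ have the same law. Thus $\E\langle e^{(2-t)C_0L^2R_{12}^2}\rangle_t$ is nonincreasing, and Jensen's inequality gives the required bound. Now insert \eqref{eq:annealed} in \eqref{eq:band}, divide by $\beta L$, and use \eqref{eq:trial}.
\end{proof}

\section{Upper bound}\label{sec:upper}

At positive temperature we first need to know that the bulk modes carry thermal noise of squared norm $T$. This holds at speed $N$, where the perturbation is invisible.

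\begin{lemma}\label{lem:bulk}
Let $T>0$ and $\delta>0$. There is $\varepsilon>0$ such that the following holds for the projection $\Pi$ onto the coordinates $i>\varepsilon N$. If $|f|=O(\sqrt N)$, the probability measure on the unit sphere proportional to $e^{\beta L(-x\cdot Bx/2+f(x))}$ gives mass exponentially small in $N$ to
\[
\{|\Pi x|^2<T-\delta\}\qquad\text{and to}\qquad\{|\Pi x\cdot z|>\delta\},
\]
uniformly in $|z|\le1$.
\end{lemma}

\begin{proof}
Let $\mu_0$ be the Gaussian measure with independent coordinates of variances $T/(Lb_i^+)$. For $i>\varepsilon N$ these variances are at most $C\varepsilon^{-2/3}/N$, and their sum is at least $T-C\varepsilon^{1/3}-o(1)$. For small $\varepsilon$, both events, even with $\delta/2$ in place of $\delta$, have exponentially small $\mu_0$-probability.

By Proposition \ref{prop:thermal} with $\xi=\psi=0$, the partition function for $f=0$ is at least $Z_N^0e^{-O(L)}$. Also $0\le b_i^+-b_i\le C$. On the thin shell, the measure in the lemma is therefore at most $e^{O(L\sqrt N)}\mu_0$, and $L\sqrt N=o(N)$.
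\end{proof}

\begin{proposition}\label{prop:upper}
Let $d>n$ and $0\le b_*\le n^{1/3}$. Then
\begin{equation}\label{eq:upper}
\E\hG_d(q)\le\E G(b_1,\dots,b_n,b_*;q)-\tfrac12\xi'(q)\chi_n+Cb_*n^{-1/3}.
\end{equation}
For $T>0$, the same bound holds for $\E\hF_N$ up to $o(1)$.
\end{proposition}

\begin{proof}
For a centered Gaussian process $Y$, write $D_Y(x,x')=\frac12\E(Y(x)-Y(x'))^2$. Put $R=x\cdot x'$. Let $\widetilde X$ be a copy of $X$ on $\R^{n+1}$ and let $g,g'$ be standard Gaussian vectors, all independent.

\emph{Zero temperature.} Let $\pi(x)=(u,|v|)$ and $Y(x)=\widetilde X(\pi(x))+\sqrt{\xi'(q)}\,g\cdot v$. With $S=\pi(x)\cdot\pi(x')$, we have $-q\le R\le S\le q$ and $\frac12|v-v'|^2\ge S-R$. Since $\xi'\le\xi'(q)$ on $[-q,q]$,
\[
D_X-D_Y\le\xi(S)-\xi(R)-\xi'(q)(S-R)\le0 .
\]
By the Sudakov--Fernique inequality we may replace $X$ by $Y$. Assign the energy $-\frac12b_*|v|^2$ to the last coordinate of $\pi(x)$. The remaining terms in $v$ satisfy
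\begin{equation}\label{eq:square}
-\tfrac12v\cdot(B-b_*)v+\sqrt{\xi'(q)}\,g\cdot v\le\frac{\xi'(q)}2\sum_{i>n}\frac{g_i^2}{b_i-b_*}.
\end{equation}
The mean of the right side is at most $\frac12\xi'(q)(\chi_d-\chi_n)+Cb_*n^{-1/3}$. This proves \eqref{eq:upper}.

\emph{Positive temperature.} Fix a small $\delta>0$. By Lemma \ref{lem:bulk}, restricting the integral to $\Omega=\{|\Pi x|^2\ge T-\delta\}$ changes $\E\hF_N$ by $o(1)$. On $\Omega$ we have $|(1-\Pi)v|^2\le q+\delta-|u|^2$. Define
\[
\pi(x)=\sqrt{\frac q{q+\delta}}\,\Big(u,\sqrt{q+\delta-|u|^2}\Big),\qquad
Y(x)=\widetilde X(\pi(x))+\sqrt{\xi'(q)}\,g\cdot v+\sqrt\eta\,g'\cdot\pi(x),
\]
with $\eta$ chosen below. Again put $S=\pi(x)\cdot\pi(x')\in[-q,q]$. If $x,x'\in\Omega$ and $|\Pi x\cdot x'|\le\delta$, then
\[
-q-2\delta\le R\le S+2\delta,\qquad
\tfrac12|v-v'|^2=1-R-\tfrac12|u-u'|^2\ge T+S-R-\frac\delta q(q-S).
\]
Consequently
\[
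D_X-D_Y\le\Theta-I+(C\delta-\eta)(q-S),\qquad I=\int_S^R\big(\xi'(s)-\xi'(q)\big)ds .
\]
We claim that $I\ge-C\delta(q-S)$. It suffices to check this for $\xi(s)=s^p$ with $p\ge2$.
\begin{itemize}
\item If $R\ge S$, the interval has length at most $2\delta$ and the integrand is at least $-C(q-S)$.
\item If $-q\le R<S$, then $I\ge0$.
\item If $R<-q$, then $I\ge\int_{-q}^S(\xi'(q)-\xi')-C\delta$. This is positive when $S>0$ and $\delta$ is small. When $S\le0$, use $q-S\ge q$.
\end{itemize}
Taking $\eta$ to be a large multiple of $\delta$, we get $D_X-D_Y\le\Theta$ for such pairs.

Let $\phi(t)$ be $(\beta L)^{-1}$ times the mean logarithm of the partition function on $\Omega$, with $X$ replaced by $\sqrt tX+\sqrt{1-t}\,Y$. Both processes are $O(\sqrt N)$ outside an event of exponentially small probability. So Lemma \ref{lem:bulk} shows that the other pairs have exponentially small weight, and
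\[
\phi'(t)=\tfrac12\beta L\,\E\langle D_X-D_Y\rangle_t\le\tfrac12\beta L\Theta+o(1).
\]

To bound $\phi(0)$, use $|v|^2=T+(q-|u|^2)$. The energy is at most
\[
G(b_1,\dots,b_n,b_*;q)-\tfrac12b_*T+\sqrt\eta\,|g'|+C_n\delta
\]
plus the left side of \eqref{eq:square}, where $G$ is computed with $\widetilde X$. Pass to the thin shell, and then integrate over $|u|\le2$ and all $v$. After division by $Z_N^0$, the Gaussian integral contributes the right side of \eqref{eq:square} and
\begin{equation}\label{eq:det}
-\frac T{2L}\sum_{i>n}\log\Big(1-\frac{b_*}{b_i}\Big)+o(1)=\tfrac12b_*T+o(1),
\end{equation}
because $\chi_N/L\to1$. The terms $\frac12b_*T$ cancel. Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Fluctuations of the free energy}\label{sec:fe}

\subsection{Analysis}

Apply Propositions \ref{prop:trial}, \ref{prop:thermal} and \ref{prop:upper} with one fixed $n$ and $b_*=0$. Since $\Var\hG_d(q)\le\xi(q)$, we get
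\begin{equation}\label{eq:apriori}
\sup_d\E|\hG_d(q)|\le C,\qquad\limsup_{N\to\infty}|\E\hF_N|\le C .
\end{equation}
These bounds are uniform over $K$-regular sequences, and convexity turns that uniformity into three finer estimates. Below, $V_N$ denotes $\hF_N$ if $T>0$ and $\hG_N(q)$ in the zero-temperature problem. In the latter case $\langle\cdot\rangle$ is any average over maximizers.

\begin{lemma}\label{lem:convex}
\begin{enumerate}
\item[(a)] If $0\le q-q_0\le Cn^{-1/3}$, then $\E|\hG_n(q_0)-\hG_n(q)|\le Cn^{-1/12}$.
\item[(b)] Let $b$ be an infinite nondecreasing $K$-regular sequence with $b_{i+1}/b_i\to1$, and let $j=\lfloor n^{1/4}\rfloor$. Then
\[
\limsup_{n\to\infty}\big[\E G(b_1,\dots,b_{n-1},b_j;q)-\E G(b_1,\dots,b_n;q)\big]\le0 .
\]
\item[(c)] We have $\limsup_N\E\langle|v|^2\rangle\le T+Cn^{-1/3}$ and $\limsup_N\E\sup_{|z|\le1}\langle|v\cdot z|\rangle\le Cn^{-1/6}$.
\end{enumerate}
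\end{lemma}

\begin{proof}
(a) Write $\hG_n(s)$ as the maximum over unit vectors $z$ of $\cE(\sqrt s\,z)-\frac12\xi'(s)\chi_n$. The second derivatives in $s$ are bounded by $A=C(\|J\|_n+n^{1/3})$. So $f(s)=\hG_n(s)+\frac12A(s-q)^2$ is convex. With $h=n^{-1/4}$,
\[
|f(q_0)-f(q)|\le\frac{q-q_0}h\max_\pm|f(q\pm h)-f(q)| .
\]
The maximum has bounded mean, by \eqref{eq:apriori} and $\E A\,h^2\le C$. This proves (a).

(b) A permutation of the coordinates beyond $j$ preserves $\psi$ and the law of $X$. It turns $(b_1,\dots,b_{n-1},b_j)$ into $b-\Delta\in\R^n$, where $\Delta_i=(b_i-b_{i-1})\mathbf 1_{i>j}$. Choose $t_n\to\infty$ with $t_n\Delta_i\le b_i/2$ for $i>j$. Then $b-t_n\Delta$ is $2K$-regular, and
\[
\chi_n(b-t_n\Delta)-\chi_n(b)\le2t_n\sum_{i>j}\frac{\Delta_i}{b_i^2}\le\frac{2t_n}{b_j}.
\]
The function $t\mapsto\E G(b-t\Delta;q)$ is convex. By \eqref{eq:apriori}, its increment over $[0,t_n]$ is at most $C+Ct_n/b_j$. Its increment over $[0,1]$ is therefore at most $C/t_n+C/b_j$.

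(c) Lower every $b_i$ with $i>n$ by $\lambda=n^{1/3}$. This changes $\chi_N$ by at most $C$ and preserves our hypotheses, with a new $K$ that is independent of $n$. By convexity, the unnormalized free energy increases by at least $\frac12\lambda\langle|v|^2\rangle$. By \eqref{eq:apriori} and the computation \eqref{eq:det}, its mean increases by at most $C+\frac12\lambda T+o(1)$. This gives the first bound, and the second follows at once if $T=0$. If $T>0$, Lemma \ref{lem:bulk} gives $|v\cdot z|\le\delta+(|v|^2-T+\delta)^{1/2}$ outside a set of exponentially small mass. Use Jensen's inequality and let $\delta\to0$.
\end{proof}

\begin{proposition}\label{prop:conv}
Let $b$ be as in Lemma \ref{lem:convex}(b). Then $\hG_n(q)$, computed with $b$, converges in $L^1$ to a limit $\hG_\infty(q)$. Suppose that $b^{(N)}\in\R^N$ is $K$-regular and tends to $b$ coordinatewise, and that the amplitudes converge. If $T>0$, suppose also that $|\chi_N(b^{(N)})-L|\le K$. Then $V_N\to\hG_\infty(q)$ in $L^1$, the limit being computed with the limiting amplitudes.
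\end{proposition}

\begin{proof}
Put $\Delta_{N,n}=\E[V_N\mid\cJ_n]-\hG_n(q)$, where $\hG_n$ uses the limiting data. For fixed $n$, the maximum $G$ is continuous in these data. Propositions \ref{prop:trial} and \ref{prop:thermal}, with Lemma \ref{lem:convex}(a), give
\[
\limsup_N\E(\Delta_{N,n})_-\le Cn^{-1/24}.
\]
Apply Proposition \ref{prop:upper} with $n-1$ in place of $n$ and $b_*=b_j\le Cn^{1/6}$. With Lemma \ref{lem:convex}(b) it gives $\limsup_n\limsup_N\E\Delta_{N,n}\le0$. Hence $\limsup_N\E|\Delta_{N,n}|\to0$ as $n\to\infty$.

The Gaussian Poincar\'e inequality in the couplings outside $\cJ_n$, and Lemma \ref{lem:convex}(c), give
\[
\E\Var(V_N\mid\cJ_n)\le\E\langle\xi(x\cdot x')-\xi(u\cdot u')\rangle\le C\,\E\langle|v\cdot v'|\rangle\le Cn^{-1/6}+o(1).
\]
Therefore $\lim_n\limsup_N\E|V_N-\hG_n(q)|=0$. In the zero-temperature problem with $b^{(N)}=(b_1,\dots,b_N)$, this says that $\hG_N(q)$ is Cauchy in $L^1$. Both assertions follow.
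\end{proof}

\subsection{Proof of Theorem \ref{thm:fe}}\label{sec:proof}

Condition on $\alpha$ and take $b=-\alpha$. For polynomial $\psi$, Lemma \ref{lem:rmt} and Proposition \ref{prop:conv} show that \eqref{eq:W} converges, with
\[
W(\psi)=\hG_\infty(q)+\tfrac12\xi'(q)\,\Xi .
\]
Polynomials are dense in $C(\BB)$, and all our quantities are $1$-Lipschitz in $\psi$ for the uniform norm. So the convergence extends to continuous $\psi$.

By Lemma \ref{lem:rmt} and Skorokhod's theorem, any subsequence has a further subsequence along which $(a_i)$, $\chi_N(-a)-L$ and $K_N$ converge almost surely, on a space that also carries an independent $J$. Proposition \ref{prop:conv} then applies conditionally on the spectra. On this space,
\begin{equation}\label{eq:coupled}
V_N+\tfrac12\xi'(q)(\chi_N-L)\to W(\psi)\quad\text{in probability},
\end{equation}
for every choice of $T$, amplitudes and $\psi$.

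Take $\psi=0$. At $T=0$, \eqref{eq:scaled} shows that \eqref{eq:coupled} is exactly \eqref{eq:main}. At $T>0$, subtract from \eqref{eq:coupled} the same statement for $\xi=0$, whose limit is $q\alpha_1/2$. Let $\mathcal F_N^0$ be the unperturbed free energy. Since $\xi'(q)+\beta\Theta=\beta(\xi(1)-\xi(q))$, we obtain
\[
N^{2/3}(\mathcal F_N-\mathcal F_N^0)-\tfrac12\beta L\big(\xi(1)-\xi(q)\big)\to W(0)-\tfrac12q\alpha_1 .
\]
Adding \eqref{eq:BL} proves \eqref{eq:main}. \qed

\subsection{Matching with the quadratic cases}\label{sec:match}

Let $\xi(s)=H^2s$ with $H>0$, and write $\nu_i=J_i^{(1)}$. Lagrange duality turns the bracket in \eqref{eq:W}, for $\psi=0$, into
\[
\frac12\min_{z>\alpha_1}\Big[qz+H^2\Big(\sum_{i\le n}\frac{\nu_i^2}{z-\alpha_i}-c_n\Big)\Big].
\]
Its limit is the law in \cite[Result 7.2]{BCLW}. The maximizer is $y_i^*=H\nu_i/(z-\alpha_i)$, with $z>\alpha_1$ fixed by $|y^*|^2=q$. It depends continuously on $q$ and $H$.

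If $\xi(s)=H_2^2s^2$, then \eqref{eq:ham} has the law of the SSK Hamiltonian multiplied by $(1+2H_2^2/L)^{1/2}$. Expanding this factor at $T=0$ shows that $W(0)$ has the law of $(\alpha_1-H_2^4)/2$.

\section{Geometry of the spin configuration}\label{sec:geom}

\subsection{Proof of Theorem \ref{thm:geom}}

Choose a subsequence of $n$ along which \eqref{eq:W} converges almost surely for a countable dense set of $\psi$, and hence for all $\psi\in C(\BB)$. As in Bryc's inverse of Varadhan's lemma, set
\[
U(y)=\inf_{\psi\in C(\BB)}\big(W(\psi)-\psi(y)\big).
\]
This function is upper semicontinuous, equals $-\infty$ when $|y|^2>q$, and satisfies $U+\psi\le W(\psi)$. Let $y$ be a limit point of the maximizers in \eqref{eq:W}. Using those maximizers as trial points for another function $\psi'$ gives $W(\psi')\ge W(\psi)-\psi(y)+\psi'(y)$. Thus $U(y)+\psi(y)=W(\psi)$.

We work on the space where \eqref{eq:coupled} holds, so all limits are joint. Part (i) is the difference of \eqref{eq:coupled} for $\psi$ and for $0$.

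For (ii), suppose that $H_p>0$ and let $\psi$ be a monomial of degree $p$. The function $t\mapsto W(t\psi)$ is convex, so for almost every $t$ it is almost surely differentiable at $t$. Adding $t\psi$ shifts a single Gaussian coupling, and such a shift preserves null sets. The function is therefore almost surely differentiable at $0$, which forces $\psi$ to be constant on the maximizers of $U$. So all maximizers have the same $y^{\otimes p}$. This determines $y$ if $p$ is odd, and $\pm y$ if $p$ is even. If $\xi=0$, the maximizers are $\pm\sqrt q\,e_1$, because $\alpha_1>\alpha_2$.

Now let $\psi$ be any continuous function that is constant on the maximizers. By compactness, $t\mapsto\max(U+t\psi)$ has derivative $\psi(y^*)$ at $0$. Apply \eqref{eq:coupled} to $\pm t\psi$ with $t$ small. Chernoff's bound for $T>0$, or direct comparison for $T=0$, gives
\begin{equation}\label{eq:conc}
\langle|\psi(x)-\psi(y^*)|\rangle\to0\quad\text{in probability}.
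\end{equation}
This identifies the limit of the Gibbs law; when $\xi$ is even we also use the symmetry $x\mapsto-x$. Taking $\psi=|u|^2$ and using Lemma \ref{lem:convex}(c) gives $\E[\,|y^*|^2\mid\alpha]\ge q-Cn^{-1/3}$ for all large $n$. Hence $|y^*|^2=q$.

For (iii), write $x\cdot x'=u\cdot u'+v\cdot v'$. Part (ii) gives the limit of $|u\cdot u'|$. By Lemma \ref{lem:convex}(c), the second term is negligible when $N\to\infty$ and then $n\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

Proposition \ref{prop:conv} allows amplitudes that tend to zero. So the proofs of \eqref{eq:main} and \eqref{eq:conc} give (i).

For (ii), choose $p$ with $H_p>0$ and fix $j\ge i$. Regard
\[
f(t)=\frac1{\kappa_NH_p}\cdot\frac1{\beta L}\log\int_{|x|=1}\exp\Big(\beta L\Big[\frac12\sum_ka_kx_k^2+\kappa_NX(x)\Big]\Big)dx
\]
as a function of $t=J^{(p)}_{i\dots i}$, with the obvious maximum at $T=0$. It is convex, and $f'=\langle x_i^p\rangle\in[-1,1]$ almost everywhere. Define $\tilde f$ in the same way with $a_1,\dots,a_j$ replaced by $0$. Then $|f-\tilde f|\le\epsilon_N:=\max_{k\le j}|a_k|/(\kappa_NH_p)$, which tends to $0$ in probability. By convexity,
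\[
|f'(t)-\tilde f'(t)|\le f'(t+s)-f'(t-s)+2\epsilon_N/s\qquad(s>0).
\]
The Gaussian mean of the first difference on the right is at most $Cs$. Hence $\E|f'-\tilde f'|\to0$.

In the model defining $\tilde f$, the first $j$ coordinates are exchangeable, so $\E|\tilde f'|\le j^{-1/2}$. As $j$ is arbitrary, $\E|\langle x_i^p\rangle|\to0$. For $T>0$, the Gibbs variance of $x_i^p$ is $f''/(\beta L\kappa_NH_p)$, and $\E f''\le1$. For $T=0$ this variance vanishes wherever $f$ is differentiable. Thus $\E\langle x_i^{2p}\rangle\to0$, which proves (ii). \qed

\section{Metastable states and shocks}\label{sec:shocks}

A large shift of finitely many couplings imposes a chosen shape on the landscape. To produce a jump, we need this to work at all parameter values at once.

Condition on $\alpha$, and let $b=-\alpha$ be $K$-regular. Fix $H_2,\dots,H_{\bar p}$, and let $\theta=(q,H_1)$ range over a compact rectangle $\mathcal Q\subset(0,1]\times[0,\infty)$. Let $\varphi_\theta$ be a polynomial in finitely many coordinates, with coefficients affine in $H_1$. Put $\bar\varphi(\theta)=\max_{|y|^2\le q}\varphi_\theta(y)$, which is a Lipschitz function of $\theta$.

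\begin{lemma}\label{lem:force}
For every $\varepsilon>0$ there is $\Lambda$, depending on $\alpha$ only through $K$, with the following property. For every finite $Q\subset\mathcal Q$, with probability at least $1-\varepsilon$, all maximizers $y$ of $U_\theta+\Lambda\varphi_\theta$ with $\theta\in Q$ satisfy $\varphi_\theta(y)\ge\bar\varphi(\theta)-\varepsilon$.
\end{lemma}

\begin{proof}
Write $\hG_d(\theta;\psi)$ to display the parameters. We find $A$, independent of $\Lambda$ and $Q$, such that with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:unif}
\hG_\infty(\theta;0)\le A,\qquad \hG_\infty(\theta;\Lambda\varphi_\theta)\ge\Lambda\big(\bar\varphi(\theta)-\varepsilon/2\big)-A\qquad\text{for all }\theta\in Q .
\end{equation}
A maximizer satisfies $\Lambda\varphi_\theta(y)\ge W_\theta(\Lambda\varphi_\theta)-W_\theta(0)$, so $\Lambda=4A/\varepsilon$ will do.

\emph{Upper bound.} Condition on $J^{(1)}$. Let $X_\circ$ and $\xi_\circ$ be the parts of $X$ and $\xi$ of degree at least two, and put $\gamma(x)=\xi_\circ'(|x|^2)^{1/2}$. With $n$ fixed, compare $X_\circ$ with $Y(x)=\widetilde X_\circ(u,|v|)+\gamma(x)\,g\cdot v$, on all spheres simultaneously. In the zero-temperature notation of Proposition \ref{prop:upper},
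\[
D_{X_\circ}-D_Y\le\xi_\circ(S)-\xi_\circ(R)-\gamma(x)\gamma(x')(S-R)\le0,
\]
because $\xi_\circ'(|x||x'|)\le\gamma(x)\gamma(x')$ by Cauchy--Schwarz. Apply the Sudakov--Fernique inequality with index $(x,H_1)$, and complete the square in $v$. This gives
\[
\E\sup_{\theta\in\mathcal Q}\hG_d(\theta;0)\le C+\E\sup_{\theta\in\mathcal Q}\sum_{n<i\le d}\frac{\big(H_1J_i^{(1)}+\xi_\circ'(q)^{1/2}g_i\big)^2-\xi'(q)}{2b_i}\le C .
\]
For the last inequality, expand the square. The sum is a combination, with bounded coefficients, of three centered sums of bounded variance that do not depend on $\theta$. The negative part of $\sup_\theta\hG_d(\theta;0)$ has bounded mean by \eqref{eq:apriori}. Markov's inequality now gives the first half of \eqref{eq:unif}.

\emph{Lower bound.} Let $n_{k+1}=n_k^2$, starting from a large $n_1$. Obtain $\mathcal Q_k$ from $\mathcal Q$ by extending the range of $q$ downward by $C\sum_{j\ge k}n_j^{-1/3}$, and put
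\[
\underline G_k=\inf_{\theta\in\mathcal Q_k}\big[\hG_{n_k}(\theta;\Lambda\varphi_\theta)-\Lambda\bar\varphi(\theta)\big].
\]
Take $n=n_k$, $d=n_{k+1}$ and $\theta\in\mathcal Q_{k+1}$. Proposition \ref{prop:trial} bounds from below the conditional mean of the maximum of $\cE$ over $\{|x|^2=q,\ |v|^2\le Cn^{-1/3}\}$, and the point $(q_0,H_1)$ lies in $\mathcal Q_k$. This maximum is a $Cn^{-1/6}$-Lipschitz function of the couplings outside $\cJ_n$. So it falls $n^{-1/12}$ below its conditional mean with probability at most $e^{-cn^{1/6}}$.

Take a union bound over a net of mesh $1/d$ in $\mathcal Q_{k+1}$. Off an event of probability $e^{-d}$, the function $\hG_d$ is $C(d^{2/3}+\Lambda)$-Lipschitz in $\theta$. Using also Markov's inequality for $\mathcal R_n$, we get
\[
\underline G_{k+1}\ge\underline G_k-C(1+\Lambda)n_k^{-1/48}\quad\text{with probability at least }1-Cn_k^{-1/48}.
\]
At the first scale, $\underline G_1\ge-C(n_1)(1+\|J\|_{n_1})$. Choose $n_1$ large, sum over $k$, and let $k\to\infty$. This gives the second half of \eqref{eq:unif}.
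\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shock}]
(i) Apply Lemma \ref{lem:force} to $\varphi=y_i$ with $\varepsilon\to0$. Almost surely, $U$ is finite at points arbitrarily close in $\ell^2$ to $\sqrt q\,e_i$, for every $i$. Now let $\varphi=\sum_{i\le k}y_i^p$. On the set $\{|y|^2\le q,\ y_i=0.9\sqrt q\}$ we have $\varphi\le0.82\,q^{p/2}$, whereas $\varphi(\sqrt q\,e_i)=q^{p/2}$. Since $U$ is bounded above, for all large $\Lambda$ the maximum of $U+\Lambda\varphi$ over $\{y_i\ge0.9\sqrt q\}$ is attained where $y_i>0.9\sqrt q$. This gives $k$ distinct local maxima, with positive probability for some deterministic $\Lambda$. Adding $\Lambda\varphi$ shifts $k$ Gaussian couplings, so the same event has positive probability for $U$.

(ii) Let $r=1$ if the field varies. If the temperature varies, choose $r\ne p$ with $H_r>0$. In either case, $\rho(\theta)=H_r\,q^{(r-p)/2}$ is strictly monotone along the segment. Choose $h>0$ so that $h\rho-1$ has opposite signs at its two ends, and put
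\[
\varphi_\theta(y)=y_1^p+y_2^p+\gamma\,\big(hH_r\,y_2^r-y_2^p\big).
\]
Let $O_1$ and $O_2$ be the $\ell^2$-neighborhoods of radius $\varepsilon/3$ of $\pm\sqrt q\,e_1$ and $\pm\sqrt q\,e_2$. We may assume $\varepsilon$ so small that their closures are disjoint.

Because $p\ge3$, the function $y_1^p+y_2^p$ on $\{|y|^2\le q\}$ stays uniformly below its maximum $q^{p/2}$ outside $O_1\cup O_2$. As $\gamma\downarrow0$, the suprema of $\varphi_\theta$ over the parts of $O_1$ and $O_2$ in this ball are
\[
q^{p/2}+o(\gamma)\qquad\text{and}\qquad q^{p/2}\big(1+\gamma(h\rho(\theta)-1)\big)+o(\gamma).
\]
Fix a small $\gamma$, and then a small $\varepsilon'<1/2$. Every point of the ball with $\varphi_\theta\ge\bar\varphi(\theta)-\varepsilon'$ lies in $O_1\cup O_2$. It lies in $O_1$ at one end of the segment and in $O_2$ at the other.

Take $\Lambda$ from Lemma \ref{lem:force} with tolerance $\varepsilon'$. For any partition, with probability at least $1/2$, the maximizers of $U_\theta+\Lambda\varphi_\theta$ at two consecutive points lie in neighborhoods of different type. Their inner product then has absolute value less than $\varepsilon$.

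Adding $\Lambda\varphi_\theta$ shifts three couplings by a vector $z$ that depends neither on $\theta$ nor on the partition. By Cauchy--Schwarz, an event of probability at least $1/2$ after the shift has probability at least $\frac14e^{-|z|^2}$ before it. Choose $K$ so that $-\alpha$ is $K$-regular with positive probability. Then
\[
\PP\Big(\min_j|y^*(\theta_j)\cdot y^*(\theta_{j+1})|<\varepsilon\Big)\ge c>0
\]
for every partition. Theorem \ref{thm:geom}(iii) transfers this bound to the limit inferior in $N$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BCLW} J. Baik, E. Collins-Woodfin, P. Le Doussal and H. Wu. Spherical spin glass model with external field. arXiv:2010.06123.

\bibitem{BL} J. Baik and J. O. Lee. Fluctuations of the free energy of the spherical Sherrington--Kirkpatrick model. \emph{J. Stat. Phys.} 165 (2016).

\bibitem{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325 (2014).

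\bibitem{CS} W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} 350 (2017).

\bibitem{CL} E. Collins-Woodfin and H. G. Le. Free energy fluctuations of SSK along the non-monotonic critical-external-field curve. arXiv:2612.39315.

\bibitem{CrL} A. Crisanti and L. Leuzzi. Spherical $2+p$ spin-glass model: an exactly solvable model for glass to spin-glass transition. \emph{Phys. Rev. Lett.} 93 (2004).

\bibitem{FR} P. J. Forrester and E. M. Rains. Interrelationships between orthogonal, unitary and symplectic matrix ensembles. In \emph{Random Matrix Models and Their Applications}, MSRI Publ. 40 (2001).

\bibitem{FLD} Y. V. Fyodorov and P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. \emph{J. Stat. Phys.} 154 (2014).

\bibitem{GT} F. G\"otze and A. Tikhomirov. The rate of convergence for spectra of GUE and LUE matrix ensembles. \emph{Cent. Eur. J. Math.} 3 (2005).

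\bibitem{Kiv} P. Kivimae. Critical fluctuations for the spherical Sherrington--Kirkpatrick model in an external field. arXiv:1908.07512.

\bibitem{KTJ} J. M. Kosterlitz, D. J. Thouless and R. C. Jones. Spherical model of a spin-glass. \emph{Phys. Rev. Lett.} 36 (1976).

\bibitem{LS} B. Landon and P. Sosoe. Fluctuations of the 2-spin SSK model with magnetic field. arXiv:2009.12514.

\bibitem{LMW} P. Le Doussal, M. M\"uller and K. J. Wiese. Equilibrium avalanches in spin glasses. \emph{Phys. Rev. B} 85 (2012).

\bibitem{Mon} A. Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. In \emph{Proc. 60th FOCS} (2019).

\bibitem{Sos} A. Soshnikov. Universality at the edge of the spectrum in Wigner random matrices. \emph{Comm. Math. Phys.} 207 (1999).

\bibitem{Sub17} E. Subag. The geometry of the Gibbs measure of pure spherical spin glasses. \emph{Invent. Math.} 210 (2017).

\bibitem{Sub21} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} 74 (2021).

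\bibitem{SZ} E. Subag and O. Zeitouni. The extremal process of critical points of the pure $p$-spin spherical spin glass model. \emph{Probab. Theory Related Fields} 168 (2017).

\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\end{thebibliography}

\end{document}
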